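# Estimation of ergodic simulation models without stochastic equicontinuity: consistency up to unavoidable exceptional sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what can be estimated from a black-box simulation model when nothing is assumed to hold uniformly in the parameter. The model is correctly specified, identified by its long-run distribution, and ergodic at almost every point of a $d$-dimensional parameter cube. Its long-run distribution may be discontinuous in the parameter and its burn-in time may be unbounded. For every $\epsilon>0$ we construct one estimator that, in every such model, is strongly consistent outside a set of true values of volume at most $\epsilon$. A second estimator is consistent almost everywhere if simulated and observed frequencies converge at a known rate, however slow, with arbitrary parameter-dependent constants. A third is root-$N$ normal almost everywhere, with no simulation variance. It requires a pointwise central limit theorem, identifying moments that are almost everywhere differentiable with full rank, and $P\gg N^{d/2}$ independent runs. When simulations may start away from stationarity, no procedure can remove these exceptional sets, and knowledge of a rate is necessary as well as sufficient for almost everywhere consistency.

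**Keywords:** Simulated minimum-distance; ergodicity; stochastic equicontinuity; universal consistency.

**JEL classification:** C13; C15; C63

## 1 Introduction

Models with an intractable likelihood are routinely estimated by bringing simulated statistics close to observed ones (McFadden, 1989; Pakes and Pollard, 1989; Gouriéroux, Monfort, and Renault, 1993). The theory of these estimators needs the simulated statistics to converge uniformly in the parameter $\theta$, which amounts to pointwise convergence plus stochastic equicontinuity (Newey and McFadden, 1994). In dynamic models, uniformity has been derived from Lipschitz or damping conditions (Duffie and Singleton, 1993) and from monotonicity (Santos, 2010). Agent-based and network models seldom have such structure. What their users are prepared to assume is ergodicity at each parameter value (Grazzini and Richiardi, 2015).

Martinoli (2025) asks whether ergodic models can be estimated without stochastic equicontinuity. He computes the distributional distance of Gray (1988) on a grid, smooths it by a sieve regression, and minimizes the fit. His consistency theorem assumes that the simulated distance is unbiased for a continuous limit, and it ties the sieve dimension to the covariance of the errors. Ergodicity delivers neither condition. It therefore remains to be understood how much ergodicity itself delivers.

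We answer this question for correctly specified, identified models. The table shows the true values at which a single procedure can be consistent in every model of a class.

| What is known at almost every $\theta$ | Attainable | Not attainable |
|---|---|---|
| Ergodicity | Outside volume $\epsilon$, for any $\epsilon>0$ (Theorem 5) | Almost everywhere (Theorem 13) |
| A convergence rate, shared by the data | Almost everywhere (Theorem 8) | Everywhere, even at rate $t^{-1/3}$ (Theorem 13) |
| A central limit theorem and full-rank identifying moments | Almost everywhere, with root-$N$ normality (Theorem 11) | Everywhere (Theorem 13) |

The first result says that uniformity can be enforced instead of assumed. Egorov's theorem gives uniform convergence outside a small set, but does not tell the econometrician where that set is. We give a rule that discards a small fraction of the runs by looking at the simulation output alone, and then applies ordinary minimum distance to the rest. The other two estimators need no trimming. None of the three requires the long-run distribution to be continuous on the parameter space.

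To our knowledge, earlier results do not cover these classes. Epigraphical arguments (Choirat, Hess, and Seri, 2003) retain a one-sided form of uniformity. The consistency theory of approximate Bayesian computation in Frazier et al. (2018) uses a continuous limit map and a tail bound whose constant is integrable in $\theta$. The theorem of Doob (1949) needs only measurability and identification, but it uses the exact law of the data, which a simulator with an arbitrary initial state does not supply.

Several of our tools are borrowed. Regressing parameters on simulated statistics goes back to Beaumont, Zhang, and Balding (2002), and our smoother is a Bernstein–Durrmeyer operator (Berdysheva and Jetter, 2010), which we analyze by Doob's argument. The trimming rule is in the spirit of the effective Lusin and Egorov theorems of computable analysis (Hoyrup and Rojas, 2009). The root-$N$ estimator combines a comparison across scales, as in Lepski (1991), with Le Cam's one-step correction. The lower bounds use the diagonal method of ergodic forecasting (see Györfi, Morvai, and Yakowitz, 1998).

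The results have limitations. They are asymptotic, the exceptional sets depend on the model, and the root-$N$ estimator needs a number of runs that grows quickly with $d$. The positive results include stationary simulations, but the negative ones rely on a nonstationary start.

Section 2 illustrates the problem and Section 3 sets out the framework. Section 4 states the results, Section 5 concludes, and Section 6 contains the proofs.

## 2 Failure of stochastic equicontinuity in ergodic models

Suppose that the data are i.i.d. $\mathcal N(\theta^\star,1)$ with $\theta^\star\in(0,1)$, and that the simulator returns

$$z_t(\theta)=\theta+4\theta t\,e^{-\theta t}+\varepsilon_t,\qquad \theta\in[0,1],$$

with i.i.d. standard normal shocks. The middle term is a hump-shaped transient. For every $\theta$, the mean of $M$ simulated observations tends to $\theta$ and obeys a central limit theorem.

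Now recycle the shocks across $\theta$, so that the simulated mean is a smooth function. At $\theta=0$ it tends to $0$. At $\theta=2/M$ it tends to

$$4\int_0^1 2s\,e^{-2s}\,ds=2(1-3e^{-2})>1.$$

Hence, in large samples, the moment equation has an exact root in $(0,2/M)$, whatever the true value is.

At every run length, some parameter values are still in their transient and imitate the data. They occupy a small region, which suggests smoothing them away. But a small region that fits the data could also be a genuine feature of the model. Our results describe how far the two cases can be told apart.

## 3 Econometric framework

### 3.1 Distributional distance

Let $g_1,g_2,\dots$ be Borel functions with values in $[0,1]$, where $g_j$ depends on at most $j$ consecutive observations. The first $t$ terms of a series $z$ have frequency vector $\widehat\rho_t$ with coordinates

$$\widehat\rho_{t,j}=\frac1t\sum_{s=1}^{t-j+1}g_j(z_s,\dots,z_{s+j-1}).$$

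It belongs to $\mathcal Y=[0,1]^{\mathbb N}$, which is compact under

$$D(u,v)=\sum_{j\ge1}2^{-j}|u_j-v_j|.$$

Indicators of a generating family of cylinders give Gray's distance. Finitely many nonzero $g_j$ give the method of moments.

### 3.2 Data generating process

Let $\Theta=[0,1]^d$, with Lebesgue measure $\lambda$. We write $|\cdot|$ for the maximum norm. A simulator is a Borel map from a parameter $\theta$ and a random seed $\omega$ to a series $z(\theta,\omega)$, whose frequency vectors we denote by $\widehat\rho_t(\theta)$.

**Assumption 1.** *There is a Borel map $\theta\mapsto\rho_\theta\in\mathcal Y$ such that:*

1. *for almost every $\theta$, $\widehat\rho_t(\theta)\to\rho_\theta$ almost surely;*
2. *the map is injective on a Borel set of full measure.*

The observed series has length $N$ and frequency vector $\widehat\rho^{\,y}_N$. The true value is $\theta^\star$ if $\widehat\rho^{\,y}_N\to\rho_{\theta^\star}$ almost surely. The data need not share the simulator's initial condition.

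**Example 2.** [Markov models] Let $z_t$ be a function of a state $X_t=\Phi(\theta,X_{t-1},\varepsilon_t)$, with $\Phi$ Borel and i.i.d. shocks. If the chain is positive Harris recurrent for almost every $\theta$, Assumption 1(1) holds from any initial state. If it is $V$-uniformly ergodic, with constants depending on $\theta$ in any way, each frequency also obeys a central limit theorem and a law of the iterated logarithm (Meyn and Tweedie, 2009, Theorem 17.0.1).

**Example 3.** [Chaotic models] Let $z_{t+1}=(3+\theta)z_t(1-z_t)$ with $z_1$ uniform, and use the first two moments. They converge for almost every $\theta$ (Lyubich, 2002), and they identify $\theta$ because $\mathbb Ez=(3+\theta)(\mathbb Ez-\mathbb Ez^2)$. Assumption 1 holds although the long-run distribution is discontinuous in $\theta$ (Thunberg, 2001).

We draw an i.i.d. sequence $(\theta_i,\omega_i)$, with $\theta_i$ uniform on $\Theta$ and independent of $\omega_i$. We simulate the first $P$ runs for $M$ periods and call their frequency vectors $\widehat u_i$. Both $M$ and $P$ are deterministic and tend to infinity with $N$. Let $\widehat\mu$ be the empirical measure of the pairs $(\theta_i,\widehat u_i)$, and let $\mu$ be the law of $(\theta,\rho_\theta)$ under $\lambda$.

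**Lemma 4.** *Under Assumption 1(1), $\widehat\mu\to\mu$ weakly, almost surely.*

### 3.3 Sieve regressions

Fix indices $j_l\le l$ among which every positive integer appears infinitely often. For $u\in\mathcal Y$ put $p_l(u)=(1+u_{j_l})/3$. Define $p_l(\theta)$ in the same way, cycling through the $d$ coordinates of $\theta$. For $b\in\{0,1\}^k$ and $x$ in either space, let

$$\psi_b(x)=\prod_{l=1}^k p_l(x)^{b_l}\bigl(1-p_l(x)\bigr)^{1-b_l}.$$

These $2^k$ polynomials sum to one and are at least $3^{-k}$. We regress the output on the parameter, and the parameter on the output:

$$\widehat F_k(\theta)=\sum_b\psi_b(\theta)\frac{\sum_i\psi_b(\theta_i)\,\widehat u_i}{\sum_i\psi_b(\theta_i)},\qquad
\widehat H_k(u)=\sum_b\psi_b(u)\frac{\sum_i\psi_b(\widehat u_i)\,\theta_i}{\sum_i\psi_b(\widehat u_i)}. \tag{3.1}$$

The residual of a pair $(\theta,u)$ at order $k$ is

$$\widehat e_k(\theta,u)=\max\bigl\{D(u,\widehat F_k(\theta)),\ |\theta-\widehat H_k(u)|\bigr\}.$$

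## 4 Theoretical results

### 4.1 Consistency under ergodicity alone

We use all sieve orders up to $K$ instead of selecting one. Record the best fit reached by order $k$,

$$\widehat r_0=1,\qquad \widehat r_k=\min\Bigl\{\widehat r_{k-1},\ \frac1k+\int\widehat e_k\,d\widehat\mu\Bigr\},$$

and weight the residuals of each run by the relative improvement in fit:

$$\widehat c_k=\frac{\widehat r_{k-1}}{\widehat r_k}-1,\qquad \widehat s_i=\sum_{k=1}^K\widehat c_k\,\widehat e_k(\theta_i,\widehat u_i).$$

Run $i$ is *retained* if $\widehat s_i\le1/\epsilon$. The trimmed estimator $\widehat\theta_\epsilon$ is the parameter of a retained run that minimizes $D(\widehat\rho^{\,y}_N,\widehat u_i)$.

**Theorem 5.** *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and let $M,P,K\to\infty$ at arbitrary rates. There is a Borel set $\Theta_\epsilon$ with $\lambda(\Theta_\epsilon)\ge1-\epsilon$, depending on the simulator only through $\theta\mapsto\rho_\theta$, such that almost surely:*

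1. *fewer than $\epsilon P$ runs are discarded;*
2. *$\widehat\theta_\epsilon\to\theta^\star$ whenever $\theta^\star\in\Theta_\epsilon$ and $\widehat\rho^{\,y}_N\to\rho_{\theta^\star}$;*
3. *if $\theta\mapsto\rho_\theta$ is continuous, the uniform law of large numbers holds on the retained runs:*
$$\max_{i\ \mathrm{retained}}D(\widehat u_i,\rho_{\theta_i})\to0.$$
*In this case $\widehat\theta_\epsilon\to\theta^\star$ also under misspecification, provided that $\widehat\rho^{\,y}_N\to\rho^y$ and that $D(\rho^y,\rho_\theta)$ has a unique minimizer $\theta^\star$, which lies in $\Theta_\epsilon$.*

*Remark* 6. The theorem imposes no relation among $N$, $M$, $P$ and $K$, so a large sieve cannot destroy consistency. The sets $\Theta_\epsilon$ increase as $\epsilon$ decreases. Almost every $\theta^\star$ is therefore estimated consistently for all sufficiently small fixed $\epsilon$.

### 4.2 Consistency under a known pointwise rate

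A *rate* is a positive nonincreasing sequence that tends to zero.

**Assumption 7.** *For a given rate $(a_t)$ and almost every $\theta$, $D(\widehat\rho_t(\theta),\rho_\theta)=O(a_t)$ almost surely.*

The implied constant may depend on $\theta$ and on the seed, and need not have any moments. The *apparent burn-in* of a run of length $M$ is

$$T_M=\min\bigl\{T\ge1:\ D(\widehat\rho_t,\widehat\rho_{t'})\le\sqrt{a_t}\ \text{ whenever } T\le t\le t'\le M\bigr\}\le M.$$

We weight run $i$ by $w_i=T_{M,i}^{-2}$ and evaluate the second regression in (3.1) at the data:

$$\widehat\theta_a=\sum_{b\in\{0,1\}^K}\psi_b(\widehat\rho^{\,y}_N)\,\frac{\sum_iw_i\psi_b(\widehat u_i)\,\theta_i}{\sum_iw_i\psi_b(\widehat u_i)}.$$

**Theorem 8.** *Let Assumptions 1 and 7 hold. Let $M\to\infty$ and $P\ge N$, and let $K\to\infty$ with $8^K\max\{\sqrt{a_M},\,a_N,\,P^{-1/3}\}$ bounded. For almost every $\theta^\star$, if $D(\widehat\rho^{\,y}_N,\rho_{\theta^\star})=O(a_N)$ almost surely, then $\widehat\theta_a\to\theta^\star$ almost surely.*

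*Remark* 9. A slow run can imitate many parameter values in succession. Each move to a new one raises its apparent burn-in, so the total weight that it can spend on imitation is finite.

### 4.3 Rate of convergence and asymptotic normality

Now take $M=N$. Let $\widehat m_N(\theta)\in\mathbb R^q$ be any statistic of a run, such as sample moments or auxiliary estimates. Write $\widehat m_i$ for its value in run $i$ and $\widehat m^y$ for its value in the data.

**Assumption 10.** *There is a Borel map $m:\Theta\to\mathbb R^q$, injective on a set of full measure, such that for almost every $\theta$:*

1. *$\sqrt N\,(\widehat m_N(\theta)-m(\theta))\Rightarrow\mathcal N(0,\Omega_\theta)$;*
2. *$m$ is differentiable at $\theta$, with Jacobian $G_\theta$ of rank $d$.*

Let $h$ be the power of $1/2$ in $[N^{-1/2},2N^{-1/2})$. For a dyadic cube $Q$ of side $\ell(Q)\ge h$, let $\kappa(Q)$ be the smallest $r$ such that at least two thirds of the runs in $Q$ satisfy $|\widehat m_i-\widehat m^y|\le r$. Put $\kappa(Q)=\infty$ if $Q$ contains no run. Among the dyadic cubes of side $h$, let $\widehat Q$ minimize

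$$S(Q)=\max_{Q'\supseteq Q,\ Q'\text{ dyadic}}\ \frac{\kappa(Q')}{\ell(Q')},$$

and let $\widetilde\theta$ be its center. Using the runs in $\widehat Q$, fit $\widehat m_i\approx\widehat\alpha+\widehat G(\theta_i-\widetilde\theta)$ by least absolute deviations, one coordinate at a time. For a weighting matrix $\widehat W$, set

$$\widehat\theta=\widetilde\theta+(\widehat G'\widehat W\widehat G)^{-1}\widehat G'\widehat W(\widehat m^y-\widehat\alpha),$$

with $\widehat\theta=\widetilde\theta$ if the inverse does not exist.

**Theorem 11.** *Let Assumption 10 hold, let $P/N^{d/2}\to\infty$, and let $\widehat W$ converge in probability to a positive definite $W$. For almost every $\theta^\star$, if $\sqrt N(\widehat m^y-m(\theta^\star))\Rightarrow\mathcal N(0,\Omega)$, then $\widehat G\to G=G_{\theta^\star}$ in probability and*

$$\sqrt N(\widehat\theta-\theta^\star)\Rightarrow\mathcal N\bigl(0,\ (G'WG)^{-1}G'W\Omega WG\,(G'WG)^{-1}\bigr).$$

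*Remark* 12. This is the limit law of the classical minimum-distance estimator that knows $m$. Given a consistent estimate of $\Omega$, the usual Wald tests and confidence intervals apply. The map $m$ may jump, as it does at tipping points.

### 4.4 The exceptional sets cannot be removed

A *procedure* is a sequence, indexed by $N$, of measurable and possibly randomized rules. Each rule sees the data, makes finitely many requests to the simulator, and reports an estimate $\widehat\theta_N$. It may choose parameter values and run lengths adaptively and may recycle shocks. Its budget is unrestricted.

In this subsection $d=1$ and the $g_j$ determine the law of a stationary process. It suffices to consider the *Gaussian simulators*

$$z_t(\theta)=\gamma_t(\theta)+\varepsilon_t\in\mathbb R^2,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,I),$$

where each $\gamma_t$ is $C^\infty$ and $\gamma_t(\theta)\to\gamma(\theta)$ for every $\theta$. The data are i.i.d. $\mathcal N(\gamma(\theta^\star),I)$.

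Call such a simulator *regular* if $\gamma_t\equiv\gamma$ from some date on and $\gamma$ is injective with nonvanishing derivative. Regular simulators satisfy Assumptions 1, 7 and 10, with $a_t=t^{-1/3}$ and with the sample mean as statistic.

A family $\mathcal A$ of rates has an *envelope* if there is a rate $\bar a$ with $a_t=O(\bar a_t)$ for every $a\in\mathcal A$. We consider nonempty families whose members satisfy $a_t\ge t^{-1/3}$. Every countable family has an envelope, whereas the family of all such rates does not.

**Theorem 13.** *Suppose that a procedure is consistent in probability at almost every $\theta^\star$ for every regular simulator.*

1. *Let $\mathcal A$ have no envelope. There is a Gaussian simulator with $\gamma(\theta)=(\theta,0)$, satisfying Assumption 7 for some $a\in\mathcal A$, and a subsequence along which $\widehat\theta_N\to0$ almost surely for almost every $\theta^\star\in[0,1]$.*
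2. *There is a Gaussian simulator in which every $\theta$ has $\gamma_t(\theta)=(\theta,0)$ from some date $T(\theta)$ on, a true value $\theta^\star\in(1/2,1)$, and a subsequence along which $\widehat\theta_N\to0$ almost surely.*

Part 1 shows that Theorem 5 fails at $\epsilon=0$ for every procedure. Part 2 shows that the null sets in Theorems 8 and 11 cannot be dropped. We also obtain an exact criterion.

**Corollary 14.** *Consider all simulators satisfying Assumption 1 for which Assumption 7, and the same bound for the data, hold with some $a\in\mathcal A$. A procedure that is consistent at almost every true value in each of them exists if and only if $\mathcal A$ has an envelope.*

*Remark* 15. By Egorov's theorem, every simulator satisfying Assumption 1 has some rate. What matters is knowing it. Theorem 13 covers sieve smoothing with any data-driven choice of $K$, including information criteria and cross-validation. If such a method succeeds almost everywhere in all regular models, it fails almost everywhere in some ergodic one.

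## 5 Conclusion

For identified, correctly specified models, stochastic equicontinuity can be dispensed with at a cost that we have determined. Under ergodicity alone, the cost is a set of true values of arbitrarily small positive volume. Under a known pointwise rate, it is a null set. With a pointwise central limit theorem and full-rank moments, classical root-$N$ inference holds outside a null set. We leave open whether adaptive designs can reduce the number of runs in Theorem 11, and how Theorems 8 and 11 extend to misspecified models.

## 6 Proofs

### 6.1 Proof of the preliminary results

*Proof of Lemma 4.* The variables $\sup_{t\ge n}D(\widehat\rho_t(\theta_i),\rho_{\theta_i})$ are i.i.d. in $i$. By Fubini's theorem and bounded convergence, their mean tends to zero as $n\to\infty$. The strong law, applied for each $n$, gives $P^{-1}\sum_iD(\widehat u_i,\rho_{\theta_i})\to0$ almost surely. The empirical measure of the pairs $(\theta_i,\rho_{\theta_i})$ converges weakly to $\mu$ almost surely. The claim follows because continuous functions on $\Theta\times\mathcal Y$ are uniformly continuous. Q.E.D.

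Let $F_k,H_k,e_k,r_k,c_k$ be the quantities of Sections 3.3 and 4.1, computed from $\mu$ instead of $\widehat\mu$.

**Lemma 16.** *Under Assumption 1, $\int e_k\,d\mu\to0$. If $\theta\mapsto\rho_\theta$ is continuous, then $F_k(\theta)\to\rho_\theta$ for every $\theta$.*

*Proof.* Let $\vartheta$ be uniform on $\Theta$ and let $U_1,U_2,\dots$ be uniform on $[0,1]$, all independent. Put $B_l=1\{U_l\le p_l(\rho_\vartheta)\}$ and $B^k=(B_1,\dots,B_k)$. Then $\mathbb P(B^k=b\mid\vartheta)=\psi_b(\rho_\vartheta)$.

By the strong law, the bits determine every coordinate of $\rho_\vartheta$. An injective Borel map between standard Borel spaces has a Borel inverse on its image, so the bits determine $\vartheta$ almost surely. Martingale convergence gives, for every bounded Borel $f$,

$$\mathbb E[f(\vartheta)\mid B^k]\to f(\vartheta)\quad\text{almost surely and in }L^1. \tag{6.1}$$

By Bayes' formula, $H_k(\rho_\vartheta)=\mathbb E\bigl[\mathbb E[\vartheta\mid B^k]\mid\vartheta\bigr]$. Jensen's inequality then gives $\mathbb E|H_k(\rho_\vartheta)-\vartheta|\to0$. The same argument, with bits of success probability $p_l(\vartheta)$, gives $\mathbb ED(F_k(\vartheta),\rho_\vartheta)\to0$.

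For these latter bits, the posterior is a product of $d$ binomial posteriors under uniform priors. Such posteriors are consistent at every point in the support of the prior (Freedman, 1963). If $\rho$ is continuous, bounded convergence yields $F_k(\theta)\to\rho_\theta$ at every $\theta$. Q.E.D.

### 6.2 Proof of consistency

*Proof of Theorem 5.* If $\widehat c_k>0$, then $\int\widehat e_k\,d\widehat\mu\le\widehat r_k$. Hence $\widehat c_k\int\widehat e_k\,d\widehat\mu\le\widehat r_{k-1}-\widehat r_k$ for every $k$, and

$$\sum_{k=n+1}^K\widehat c_k\int\widehat e_k\,d\widehat\mu<\widehat r_n. \tag{6.2}$$

Taking $n=0$ and applying Markov's inequality proves part 1.

From now on we work on the event of Lemma 4. For fixed $k$, the denominators in (3.1), divided by $P$, are at least $3^{-k}$. Therefore $\widehat e_k\to e_k$ uniformly and $\widehat r_k\to r_k$. Since $r_k\ge1/k$, also $\widehat c_k\to c_k$.

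*Step 1: the limiting score.* Let $s=\sum_kc_ke_k$. This function is lower semicontinuous, and $\int s\,d\mu\le1$ as in (6.2). By Lemma 16, $\prod_{k\le n}(1+c_k)=1/r_n\to\infty$, so

$$\sum_kc_k=\infty. \tag{6.3}$$

The set $\Gamma=\{s\le1/\epsilon\}$ is compact. If $(\theta,u)$ and $(\theta',u)$ both belong to $\Gamma$, then $|\theta-\theta'|\le e_k(\theta,u)+e_k(\theta',u)$ for every $k$. Thus $|\theta-\theta'|\sum_{k\le n}c_k\le2/\epsilon$ for every $n$, which forces $\theta=\theta'$. On $\Gamma$, the output determines the parameter.

Let $\Gamma_0\subseteq\Gamma$ be the support of the restriction of $\mu$ to $\{s<1/\epsilon\}$, and put

$$\Theta_\epsilon=\{\theta:(\theta,\rho_\theta)\in\Gamma_0\}.$$

Then $\lambda(\Theta_\epsilon)\ge\mu\{s<1/\epsilon\}\ge1-\epsilon$.

*Step 2: retained runs accumulate only in $\Gamma$.* Let $(\theta,u)$ be a limit of retained pairs along a subsequence. For each $n$, uniform convergence of the first $n$ terms of the score gives $\sum_{k\le n}c_ke_k(\theta,u)\le1/\epsilon$. Hence $(\theta,u)\in\Gamma$.

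*Step 3: every point of $\Gamma_0$ is a limit of retained runs.* Let $V$ be an open set that meets $\Gamma_0$. There is $\eta>0$ with

$$p:=\mu\bigl(V\cap\{s<1/\epsilon-2\eta\}\bigr)>0.$$

Choose $n$ with $r_n<\eta p/4$. The set $V'=V\cap\{\sum_{k\le n}c_ke_k<1/\epsilon-2\eta\}$ is open and has $\mu(V')\ge p$. Eventually it contains more than a fraction $p/2$ of the runs, and for each of them the first $n$ terms of $\widehat s_i$ sum to less than $1/\epsilon-\eta$.

By (6.2), the sum of the remaining terms exceeds $\eta$ for at most a fraction $\widehat r_n/\eta$ of all runs. This fraction is eventually below $p/2$. So $V$ contains a retained run for all large $N$.

*Step 4: conclusion.* Let $\theta^\star\in\Theta_\epsilon$ and $\widehat\rho^{\,y}_N\to\rho_{\theta^\star}$. By Step 3 the minimized distance tends to zero, so the output of the selected run tends to $\rho_{\theta^\star}$. By Step 2, every limit point $\theta$ of $\widehat\theta_\epsilon$ satisfies $(\theta,\rho_{\theta^\star})\in\Gamma$. Step 1 gives $\theta=\theta^\star$, which proves part 2.

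Suppose that $\rho$ is continuous. If $(\theta,u)\in\Gamma$, then (6.3) gives $\liminf_ke_k(\theta,u)=0$, and Lemma 16 gives $u=\rho_\theta$. Step 2 and compactness now yield the uniform law. Under misspecification, Steps 2 and 3 show that every limit point $\theta$ of $\widehat\theta_\epsilon$ has $D(\rho^y,\rho_\theta)\le D(\rho^y,\rho_{\theta^\star})$, so it equals $\theta^\star$. Q.E.D.

*Proof of Theorem 8.* Consider one run with a uniformly drawn parameter $\theta$. The sequence $T_M$ is nondecreasing, and its limit $T_\infty$ is almost surely finite by Assumption 7. Hence $w(\theta)=\mathbb E[T_\infty^{-2}\mid\theta]$ is positive almost everywhere.

*Step 1: runs that have not settled.* Let $\tau_T=\sup\{t:T_t\le T\}$. The definition of $T_M$ leaves two cases.

- If $T_M=T_\infty$, then $D(\widehat\rho_M,\rho_\theta)\le\sqrt{a_M}$.
- If $T_M=T<T_\infty$, then $M\le\tau_T<\infty$ and $D(\widehat\rho_M,\widehat\rho_{\tau_T})\le\sqrt{a_M}$.

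Define a finite measure on $\mathcal Y$ by

$$\beta_M(E)=\sum_{T\ge1}T^{-2}\,\mathbb P\bigl(M\le\tau_T<\infty,\ \widehat\rho_{\tau_T}\in E\bigr)+\mathbb P\bigl(T_M<T_\infty,\ \rho_\theta\in E\bigr).$$

These measures decrease with $M$, and $\beta_M(\mathcal Y)\to0$ by dominated convergence.

Let $f$ be the constant $1$ or a coordinate of $\theta$. For $b\in\{0,1\}^K$ put

$$\widehat A_f(b)=\frac1P\sum_iw_i\psi_b(\widehat u_i)f(\theta_i),\qquad A_f(b)=\int w(\theta)\psi_b(\rho_\theta)f(\theta)\,d\theta.$$

Since $j_l\le l$, the function $\psi_b$ is $2^K$-Lipschitz for $D$. The two cases above give

$$|\mathbb E\widehat A_f(b)-A_f(b)|\le2^K\sqrt{a_M}+\int\psi_b\,d\beta_M.$$

By Hoeffding's inequality, the probability that some $\widehat A_f(b)$ differs from its mean by more than $P^{-1/3}$ is at most $2(d+1)2^K\exp(-2P^{1/3})$. This is summable in $N$. Thus, almost surely, uniformly in $b$ and $f$,

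$$|\widehat A_f(b)-A_f(b)|\le O(4^{-K})+\int\psi_b\,d\beta_M. \tag{6.4}$$

*Step 2: a maximal inequality.* Take $\vartheta$, $U_l$ and $B^k$ as at the start of the proof of Lemma 16, independent of the runs. Let $\pi(b)=\mathbb P(B^k=b)\ge3^{-k}$. Because $\psi_{b0}+\psi_{b1}=\psi_b$, the sequence

$$R_{k,M}=\frac1{\pi(B^k)}\int\psi_{B^k}\,d\beta_M$$

is a nonnegative martingale in $k$ with mean $\beta_M(\mathcal Y)$. Hence $\mathbb P(\sup_kR_{k,M}>x)\le\beta_M(\mathcal Y)/x$. The supremum decreases with $M$, so it tends to zero almost surely.

Moreover, $A_f(B^K)/\pi(B^K)=\mathbb E[w(\vartheta)f(\vartheta)\mid B^K]$. Dividing (6.4) by $\pi(B^K)$ and using (6.1), we obtain $\widehat A_f(B^K)/\pi(B^K)\to w(\vartheta)f(\vartheta)$. Therefore

$$\widehat A_f(B^K)/\widehat A_1(B^K)\to f(\vartheta)\quad\text{almost surely.} \tag{6.5}$$

By Fubini's theorem, for almost every $\theta^\star$ this holds almost surely with $\vartheta$ fixed at $\theta^\star$.

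*Step 3: passing to the data.* Fix such a $\theta^\star$, and put $\widehat B_l=1\{U_l\le p_l(\widehat\rho^{\,y}_N)\}$, with the $U_l$ independent of the runs and the data. By the Borel–Cantelli lemma,

$$\inf_l2^l|U_l-p_l(\rho_{\theta^\star})|>0\quad\text{almost surely.}$$

On the other hand, $\max_{l\le K}|p_l(\widehat\rho^{\,y}_N)-p_l(\rho_{\theta^\star})|=O(2^Ka_N)=O(4^{-K})$. So $\widehat B^K=B^K$ for all large $N$, and (6.5) holds with $\widehat B^K$ in place of $B^K$.

Each coordinate of $\widehat\theta_a$ is the expectation, over the $U_l$, of the corresponding ratio $\widehat A_f(\widehat B^K)/\widehat A_1(\widehat B^K)\in[0,1]$. Bounded convergence completes the proof. Q.E.D.

### 6.3 Proof of asymptotic normality

Let $\xi_N(\theta)=\sqrt N(\widehat m_N(\theta)-m(\theta))$. With $d_{BL}$ the bounded Lipschitz distance between laws, define

$$v_n(\theta)=\sup_N\mathbb P(|\xi_N(\theta)|>n),\qquad \eta_n(\theta)=\sup_{N\ge n}d_{BL}\bigl(\xi_N(\theta),\mathcal N(0,\Omega_\theta)\bigr).$$

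Both tend to zero with $n$ for almost every $\theta$. Measurable functions are approximately continuous almost everywhere. We can therefore choose a Borel set $\Theta_0$ of interior points, of full measure, on which $m$ is injective, both parts of Assumption 10 hold, and all the functions $v_n$, $\eta_n$ and $\theta\mapsto\Omega_\theta$ are approximately continuous.

Say that a dyadic cube $Q$ *$C$-fits* $y\in\mathbb R^q$ if

$$\lambda\{\theta\in Q:|m(\theta)-y|\le C\ell(Q)\}\ge\tfrac23\lambda(Q).$$

A *chain* is a nested sequence of dyadic cubes of sides $1,\frac12,\frac14,\dots$. Their closures shrink to a point, the limit of the chain.

**Lemma 17.** *For almost every $\theta^\star\in\Theta_0$ and every $C$, each chain whose cubes all $C$-fit $m(\theta^\star)$ has limit $\theta^\star$.*

*Proof.* We may take $C$ to be an integer. Suppose that a chain $C$-fits $y$ and has limit $\theta\in\Theta_0$. Since $m$ is continuous at $\theta$, we have $y=m(\theta)$. By injectivity, it remains to exclude limits outside $\Theta_0$.

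Let $Z_C$ be the set of $y$ that are $C$-fitted by a chain with such a limit. Take a relatively open set $O\supseteq\Theta\setminus\Theta_0$ with $\lambda(O)<\delta$. Each of these chains includes a maximal dyadic subcube of $O$, and the maximal subcubes are disjoint. Two points $C$-fitted by the same cube $Q$ are within $2C\ell(Q)$ of each other, because the two corresponding subsets of $Q$ intersect. Thus $Z_C$ is covered by sets whose diameters, raised to the power $d$, sum to at most $(2C)^d\delta$. It follows that $Z_C$ has zero $d$-dimensional Hausdorff measure.

By the rank condition, $\Theta_0$ is the union over $n$ of the sets

$$\{\theta\in\Theta_0:\ |m(\theta')-m(\theta)|\ge|\theta'-\theta|/n\ \text{ whenever }|\theta'-\theta|\le1/n\}.$$

Cut the $n$th set into finitely many pieces of diameter at most $1/n$. On each piece $m$ has a Lipschitz inverse. Hence $\Theta_0\cap m^{-1}(Z_C)$ is Lebesgue null. Q.E.D.

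*Proof of Theorem 11.* Fix $\theta^\star$ as in Lemma 17 and put $y^\star=m(\theta^\star)$. There are $0<\sigma\le L$ such that, in a neighborhood of $\theta^\star$,

$$\sigma|\theta-\theta^\star|\le|m(\theta)-y^\star|\le L|\theta-\theta^\star|. \tag{6.6}$$

*Step 1: most runs near $\theta^\star$ are accurate.* Call a dyadic cube $Q$ with $\ell(Q)\ge h$ *$R$-near* if its distance from $\theta^\star$ is at most $R\ell(Q)$. For fixed $R$ there are boundedly many such cubes at each scale, so

$$\sum_{Q\ R\text{-near}}\frac1{P\lambda(Q)}=O\Bigl(\frac1{Ph^d}\Bigr)\to0.$$

By Chebyshev's inequality, the fraction of runs in $Q$ that have a given property differs from its conditional probability by $o_{\mathbb P}(1)$, uniformly over the $R$-near cubes.

Choose $n_0$ with $v_{n_0}(\theta^\star)<1/10$, and call run $i$ *accurate* if $|\widehat m_i-m(\theta_i)|\le n_0h$. By approximate continuity, there is $\ell_R>0$ such that $v_{n_0}$ averages less than $1/5$ on every $R$-near cube of side at most $\ell_R$. With probability tending to one, each of these cubes contains runs and at least three quarters of them are accurate.

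*Step 2: $S(\widehat Q)=O_{\mathbb P}(1)$.* Consider the dyadic cubes that contain $\theta^\star$. For those below a fixed size, Step 1 and (6.6) give, with probability tending to one,

$$\kappa(Q)\le n_0h+L\ell(Q)+|\widehat m^y-y^\star|.$$

Their ratios $\kappa(Q)/\ell(Q)$ are therefore uniformly $O_{\mathbb P}(1)$. On each of the finitely many larger cubes, the conditional law of $\widehat m_i$ converges, so $\kappa(Q)=O_{\mathbb P}(1)$. The claim follows because $\widehat Q$ minimizes $S$.

*Step 3: $\widetilde\theta\to\theta^\star$ in probability.* Fix $C,\delta>0$. Consider the dyadic cubes that contain a point at distance at least $\delta$ from $\theta^\star$ and that, together with all their ancestors, $(C+1)$-fit $y^\star$. They form a finitely branching tree. By Lemma 17 it has no infinite branch, so by König's lemma it has no cube at some level $j$.

If $|\widetilde\theta-\theta^\star|\ge\delta$ and $h\le2^{-j}$, then some $Q\supseteq\widehat Q$ of level at most $j$ does not $(C+1)$-fit $y^\star$. There are finitely many candidates for $Q$. For each of them, with probability tending to one, $|\widehat m^y-y^\star|\le\ell(Q)/2$. Also, the fraction of its runs with $|\widehat m_i-m(\theta_i)|>\ell(Q)/2$ is $o_{\mathbb P}(1)$. The law of large numbers then gives $\mathbb P(\kappa(Q)\le C\ell(Q))\to0$. Hence

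$$\mathbb P\bigl(S(\widehat Q)\le C,\ |\widetilde\theta-\theta^\star|\ge\delta\bigr)\to0,$$

and Step 2 yields the claim.

*Step 4: $\widetilde\theta-\theta^\star=O_{\mathbb P}(h)$.* Fix $C\ge n_0$ and $R>1+3C/\sigma$. Work on the event that $S(\widehat Q)\le C$ and $|\widehat m^y-y^\star|\le Ch$, whose probability is asymptotically close to one when $C$ is large.

Suppose that $r=|\widetilde\theta-\theta^\star|\ge Rh$. Let $Q\supseteq\widehat Q$ be the dyadic cube whose side $\ell$ is the largest power of $1/2$ not exceeding $r/R$. This cube is $2R$-near. By Step 3, except on an event of vanishing probability, $\ell\le\ell_{2R}$ and (6.6) holds on $Q$. Since $\frac34+\frac23>1$, Step 1 gives a run in $Q$ that is accurate and satisfies $|\widehat m_i-\widehat m^y|\le C\ell$. For this run,

$$\sigma(R-1)\ell\le\sigma(r-\ell)\le|m(\theta_i)-y^\star|\le3C\ell,$$

which contradicts the choice of $R$.

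*Step 5: the local regression.* By Step 4, with probability close to one, $\widehat Q$ is among a bounded number of cubes within $O(h)$ of $\theta^\star$. By a union bound, it suffices to analyze the regression on an arbitrary deterministic sequence $Q_N$ of such cubes. We again denote the center by $\widetilde\theta$.

For the runs in $Q_N$, put

$$x_i=\frac{\theta_i-\widetilde\theta}h,\qquad \zeta_i=\sqrt N\bigl(\widehat m_i-y^\star-G(\theta_i-\theta^\star)\bigr).$$

Differentiability gives $\zeta_i=\xi_N(\theta_i)+o(1)$, uniformly in $i$. By approximate continuity, the average over $Q_N$ of $d_{BL}(\xi_N(\theta),\mathcal N(0,\Omega_{\theta^\star}))$ has upper limit at most $\eta_n(\theta^\star)$ for every $n$, so it tends to zero. Hence $(x_i,\zeta_i)$ converges in law to an independent pair $(x,\zeta)$, with $x$ uniform on $[-\frac12,\frac12]^d$ and $\zeta\sim\mathcal N(0,\Omega_{\theta^\star})$.

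Take one coordinate of $\zeta_i$. The number of runs in $Q_N$ diverges in probability, and they are conditionally i.i.d. For fixed $(a,\beta)$, the function $|\zeta-a-\beta'x|-|\zeta|$ is bounded and continuous on $[-\frac12,\frac12]^d\times\mathbb R$. Its sample average therefore converges in probability to

$$\mathbb E\bigl(|\zeta-a-\beta'x|-|\zeta|\bigr).$$

A centered normal law, even a degenerate one, has the unique median zero, so this limit is uniquely minimized at $(0,0)$. When random convex functions converge pointwise in probability to a function with a unique minimizer, their minimizers converge in probability to it (Newey and McFadden, 1994, Theorem 2.7). Undoing the rescaling,

$$\widehat\alpha=y^\star+G(\widetilde\theta-\theta^\star)+o_{\mathbb P}(N^{-1/2}),\qquad\widehat G=G+o_{\mathbb P}(1).$$

Substituting in the definition of $\widehat\theta$ and using Step 4,

$$\widehat\theta-\theta^\star=(G'WG)^{-1}G'W(\widehat m^y-y^\star)+o_{\mathbb P}(N^{-1/2}).$$

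Q.E.D.

### 6.4 Proof of the impossibility results

**Lemma 18.** *For a Gaussian simulator, let $\rho_\theta$ be the vector of expectations of the $g_j$ under i.i.d. $\mathcal N(\gamma(\theta),I)$ observations. Then, almost surely,*

$$D(\widehat\rho_t(\theta),\rho_\theta)=O\Bigl(t^{-1/3}+\frac1t\sum_{s\le t}|\gamma_s(\theta)-\gamma(\theta)|\Bigr).$$

*Proof.* The total variation distance between two bivariate normal laws with identity covariance is at most the distance between their means. Hence

$$|\mathbb E\widehat\rho_{t,j}-\rho_{\theta,j}|\le\frac jt\Bigl(1+\sum_{s\le t}|\gamma_s(\theta)-\gamma(\theta)|\Bigr).$$

Changing one observation moves $\widehat\rho_{t,j}$ by at most $j/t$. The bounded differences inequality gives $\mathbb P(|\widehat\rho_{t,j}-\mathbb E\widehat\rho_{t,j}|>jt^{-1/3})\le2\exp(-2t^{1/3})$. Only the coordinates $j\le t$ are random. A union bound, the Borel–Cantelli lemma and $\sum_jj2^{-j}<\infty$ finish the proof. Q.E.D.

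*Proof of Theorem 13.* We may let the procedure observe $\gamma_t(\theta)$ exactly at each requested pair $(t,\theta)$, since it can add fresh or recycled shocks itself. Let $\mathbb P_x$ refer to i.i.d. data with mean $(x,0)$, and let $I_k=(2^{-k-1},2^{-k})$. Both simulators are built in stages, where stage $k$ consists of the dates $t_{k-1}<t\le t_k$ and $t_0=0$.

*Part 1.* Choose a nondegenerate closed interval $J_k\subset I_k$ and a smooth curve $\gamma^k=(\phi_k,\chi_k)$ such that:

- $\phi_k(\theta)=\theta$ outside $I_k$, and $\phi_k$ maps $J_k$ affinely onto $[0,1]$;
- $|\chi_k|\le1/k$, with $\chi_k=0$ on $J_k$ and $\chi_k'>0$ off $J_k$.

This curve is injective and has nonvanishing derivative. During an *active* stage $k$ we set $\gamma_t=\gamma^k$. During an inactive stage we set $\gamma_t(\theta)=(\theta,0)$. We choose the dates first and decide afterwards which stages are active.

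Suppose that $t_1,\dots,t_{k-1}$ are given. For each of the $2^{k-1}$ patterns of activity of the earlier stages, consider the trial simulator that follows this pattern and then uses $\gamma^k$ forever. It is regular. In it, the data law $\mathbb P_x$, $x\in[0,1]$, has a true value in $J_k$ that depends affinely on $x$. By hypothesis and bounded convergence,

$$\int_0^1\mathbb P_x(|\widehat\theta_N|>2^{1-k})\,dx\to0.$$

The procedure makes finitely many requests and there are finitely many patterns. We can therefore choose $N_k>N_{k-1}$, and then $t_k>t_{k-1}$, so that in every trial simulator

$$\int_0^1\mathbb P_x\bigl(|\widehat\theta_{N_k}|\le2^{1-k}\text{ and no date beyond }t_k\text{ is requested}\bigr)\,dx>1-2^{-k}. \tag{6.7}$$

Some $a\in\mathcal A$ has $a_{t_k^2}\ge1/k$ for infinitely many $k$. Otherwise, the rate equal to $1/k$ on $[t_k^2,t_{k+1}^2)$ would be an envelope. Make exactly these stages active.

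Each $\theta$ lies in at most one $I_k$. Outside the corresponding stage, $|\gamma_s(\theta)-(\theta,0)|$ is at most $1/k$ during an active stage $k$ and is zero otherwise. In particular, $\gamma_t(\theta)\to(\theta,0)$.

Now fix $t$. The stages with $t_k^2<t$ occupy fewer than $\sqrt t$ dates. In an active stage with $t_k^2\ge t$, we have $1/k\le a_{t_k^2}\le a_t$. Hence

$$\frac1t\sum_{s\le t}|\gamma_s(\theta)-(\theta,0)|\le a_t+O(t^{-1/2}),$$

and Lemma 18 gives Assumption 7.

For every active $k$, the final simulator agrees with one of the trial simulators up to date $t_k$, so it satisfies (6.7). Summing over the active $k$ shows that $\sum_k\mathbb P_x(|\widehat\theta_{N_k}|>2^{1-k})<\infty$ for almost every $x$. The Borel–Cantelli lemma proves part 1.

*Part 2.* We also construct nested closed intervals $V_k$, starting from $V_1=[2/3,3/4]$. Suppose that $V_k$ and the curves $\gamma_t$, $t\le t_{k-1}$, are given. Take a nondegenerate closed interval $V$ in the interior of $V_k$.

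Let $\gamma^k$ be a smooth embedded curve that equals $(\theta,0)$ outside $I_k\cup V_k$ and has two modifications. Over the interior of $V_k$, it is the graph of a positive bump. Over $I_k$, it makes a simple excursion into the lower half-plane, which touches the horizontal axis exactly along $V\times\{0\}$ and traverses that segment affinely.

The trial simulator that uses $\gamma^k$ after date $t_{k-1}$ is regular. In it, $\mathbb P_x$ has its true value in $I_k$ for every $x\in V$.

For each $N$, the laws $\mathbb P_x$ of the sample are mutually absolutely continuous. The parameter values requested with positive probability, for some $N$, thus form a countable set that does not depend on $x$. Choose $x_k$ in the interior of $V$, outside this set, such that the procedure is consistent under $\mathbb P_{x_k}$ in the trial simulator. We can then choose $N_k>N_{k-1}$, $t_k>t_{k-1}$ and an open interval $O_k\subset V$ around $x_k$ so that the event

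$$E_k=\bigl\{|\widehat\theta_{N_k}|\le2^{1-k},\text{ and no date beyond }t_k\text{ or parameter in }O_k\text{ is requested}\bigr\}$$

has $\mathbb P_{x_k}(E_k)>1-2^{-k}$. By continuity in total variation, the same bound holds for all $x$ in a closed interval $V_{k+1}\subset O_k$ around $x_k$. During stage $k$, let $\gamma_t$ be a smooth curve equal to $\gamma^k$ outside $O_k$ and to $(\theta,0)$ on $V_{k+1}$.

In stage $k$, the value $\gamma_t(\theta)$ differs from $(\theta,0)$ only on $I_k\cup(V_k\setminus V_{k+1})$. These sets are disjoint, so every $\theta$ has a finite burn-in.

Take $\theta^\star\in\bigcap_kV_k$. On $E_k$, the procedure receives the same answers from the final simulator as from the trial one. Hence $\mathbb P_{\theta^\star}(|\widehat\theta_{N_k}|>2^{1-k})<2^{-k}$, and the Borel–Cantelli lemma applies. Q.E.D.

*Proof of Corollary 14.* If $\mathcal A$ has an envelope $\bar a$, apply Theorem 8 with $\bar a$. Conversely, by Lemma 18 the class contains all regular simulators, and i.i.d. Gaussian data satisfy the required bound. A procedure that is consistent almost everywhere throughout the class therefore meets the hypothesis of Theorem 13. If $\mathcal A$ had no envelope, part 1 would give a member of the class in which that procedure fails almost everywhere. Q.E.D.

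## References

Beaumont, M. A., W. Zhang, and D. J. Balding (2002). "Approximate Bayesian Computation in Population Genetics". In: *Genetics* 162, pp. 2025–2035.

Berdysheva, E. E. and K. Jetter (2010). "Multivariate Bernstein–Durrmeyer Operators with Arbitrary Weight Functions". In: *Journal of Approximation Theory* 162, pp. 576–598.

Choirat, C., C. Hess, and R. Seri (2003). "A Functional Version of the Birkhoff Ergodic Theorem for a Normal Integrand: A Variational Approach". In: *The Annals of Probability* 31, pp. 63–92.

Doob, J. L. (1949). "Application of the Theory of Martingales". In: *Le Calcul des Probabilités et ses Applications*. Paris: CNRS, pp. 23–27.

Duffie, D. and K. J. Singleton (1993). "Simulated Moments Estimation of Markov Models of Asset Prices". In: *Econometrica* 61, pp. 929–952.

Frazier, D. T., G. M. Martin, C. P. Robert, and J. Rousseau (2018). "Asymptotic Properties of Approximate Bayesian Computation". In: *Biometrika* 105, pp. 593–607.

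Freedman, D. A. (1963). "On the Asymptotic Behavior of Bayes' Estimates in the Discrete Case". In: *The Annals of Mathematical Statistics* 34, pp. 1386–1403.

Gouriéroux, C., A. Monfort, and E. Renault (1993). "Indirect Inference". In: *Journal of Applied Econometrics* 8, S85–S118.

Gray, R. M. (1988). *Probability, Random Processes, and Ergodic Properties*. New York: Springer.

Grazzini, J. and M. Richiardi (2015). "Estimation of Ergodic Agent-Based Models by Simulated Minimum Distance". In: *Journal of Economic Dynamics and Control* 51, pp. 148–165.

Györfi, L., G. Morvai, and S. Yakowitz (1998). "Limits to Consistent On-Line Forecasting for Ergodic Time Series". In: *IEEE Transactions on Information Theory* 44, pp. 886–892.

Hoyrup, M. and C. Rojas (2009). "An Application of Martin-Löf Randomness to Effective Probability Theory". In: *Lecture Notes in Computer Science* 5635, pp. 260–269.

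Lepski, O. V. (1991). "On a Problem of Adaptive Estimation in Gaussian White Noise". In: *Theory of Probability and Its Applications* 35, pp. 454–466.

Lyubich, M. (2002). "Almost Every Real Quadratic Map Is Either Regular or Stochastic". In: *Annals of Mathematics* 156, pp. 1–78.

Martinoli, M. (2025). *Nonparametric Minimum-Distance Estimation of Simulation Models*. LEM Working Paper 2025/06, Scuola Superiore Sant'Anna, Pisa.

McFadden, D. (1989). "A Method of Simulated Moments for Estimation of Discrete Response Models Without Numerical Integration". In: *Econometrica* 57, pp. 995–1026.

Meyn, S. and R. L. Tweedie (2009). *Markov Chains and Stochastic Stability*. 2nd ed. Cambridge: Cambridge University Press.

Newey, W. K. and D. McFadden (1994). "Large Sample Estimation and Hypothesis Testing". In: *Handbook of Econometrics*. Vol. 4. Elsevier, pp. 2111–2245.

Pakes, A. and D. Pollard (1989). "Simulation and the Asymptotics of Optimization Estimators". In: *Econometrica* 57, pp. 1027–1057.

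Santos, M. S. (2010). "Consistency Properties of a Simulation-Based Estimator for Dynamic Processes". In: *The Annals of Applied Probability* 20, pp. 196–213.

Thunberg, H. (2001). "Unfolding of Chaotic Unimodal Maps and the Parameter Dependence of Natural Measures". In: *Nonlinearity* 14, pp. 323–337.
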